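# Paying Reviewers by the Step: A Short Proof of the Whittle Index Formula for Online Reviewer Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A journal that gives a paper to a reviewer loses that reviewer until the report is written. Gurushankar priced this loss with a Whittle index. For i.i.d. arrivals and scores and independent, bounded review times, each reviewer is an indexable bandit arm, and the index has a closed form. The original proof solves an average-reward optimality equation and applies a verification theorem.

We prove the same theorem under the same hypotheses by counting steps. At any price, the reward can be rewritten so that every step is worth the same amount in expectation, less a nonnegative loss for a wrong decision. The proof covers all history-dependent policies and uses no dynamic programming theorem, renewal theory, or linear program.

The same identity gives a self-contained proof of fluid optimality for the bandit with a pooled activation budget, assuming finitely many score values, a fixed order for ties, and a global attractor. An example shows that pooling matters.

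## 1 Introduction

An editor who spends a reviewer on today's paper cannot spend the same reviewer on tomorrow's. Gurushankar (2026a) models this trade-off as a restless bandit with one arm per reviewer. The main theorem of that work says that the arms are indexable, and that the index of reviewer $r$ for a paper of score $s$ is

$$W(s,r)=s-\lambda\,\mathbb E[D]\;\mathbb E[(S_r-s)^+].$$

Here $\lambda$ is the arrival probability, $D$ is the length of a review, and $S_r$ is the reviewer's score on a random paper.

The work in proving this theorem lies in the single-arm problem, where one reviewer pays a price $\ell$ for each paper accepted. Two things must be shown. First, a threshold rule earns a certain average reward. Second, no policy earns more, however it uses the past. The original proof proposes a relative value function, checks the optimality equation in each kind of state, checks a normalization, and cites a verification theorem for general state spaces. It then treats very low and very high prices as separate cases.

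We instead change how the reviewer is paid. Choose $\theta$ so that $\ell=\theta-g\,\mathbb E[D]$, where $g=\lambda\,\mathbb E[(S_r-\theta)^+]$. In expectation, charging $\ell$ per paper is the same as charging $\theta$ per paper and paying a wage $g$ per busy step. A busy step now earns $g$. A free step earns at most $g$ in expectation, and exactly $g$ if the reviewer accepts the scores above $\theta$. So the optimal average reward is $g$, and the theorem follows.

This paper makes two contributions.

- We turn this argument into an exact identity, valid for every policy and horizon. Indexability and the index formula follow at full strength, for every score distribution on $[0,1]$ and every real price.
- We sum the identity over arms to prove fluid optimality in the pooled-budget bandit on which the original proof of that result is based. We assume finitely many score values, a fixed order for ties, and a global attractor, and we cite no asymptotic optimality theorem.

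We do not revisit the rank-one results or the experiments of Gurushankar (2026a).

## 2 Related Work

**Accepting jobs at one server.** The single-arm problem is a discrete-time relative of the job shop of Lippman and Ross (1971) and the prey model of Charnov (1976). The rule of accepting a job when its reward covers its expected duration at the optimal rate is classical. The shortest derivation we know writes the reward of a stationary rule as a renewal-reward ratio and maximizes that ratio (see Ferguson, Chapter 6). It needs the renewal-reward theorem, and a further argument that stationary rules suffice. Our identity needs neither, since it evaluates the threshold rule and bounds every other policy in the same line.

**Online assignment with reusable resources.** Theorems 1–3 below are due to Gurushankar (2026a). The closest later work is Gurushankar (2026b), which treats finitely many task types through an occupancy linear program and its dual. That paper counts busy time by Little's law, writes the duality gap as a sum of nonnegative terms, and observes that the number of busy servers does not depend on the policy. All three ideas have counterparts here. We work directly with the reward, so there is no program to set up and no solution to convert back into a policy.

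**Proofs by amortization.** Redistributing charges until optimality becomes evident is the method of Weber (1992) for the Gittins index, and of Kleinberg, Waggoner, and Weyl (2016) for Pandora's box. Splitting a reward into a threshold and a surplus is familiar from prophet inequalities (Samuel-Cahn 1984). We borrow both ideas. The wage still owed to a busy reviewer in our accounting is, up to sign, the relative value of that state in the original proof.

**Fluid limits of restless bandits.** The index is due to Whittle (1988). Its asymptotic optimality under a global attractor was proved in continuous time by Weber and Weiss (1990), and for several classes of arms by Verloop (2016). Gast, Gaujal, and Yan (2020) treat discrete time and obtain rates under stronger conditions. Our Lemma 2 is the standard invariant-measure argument of the mean-field literature (see Benaïm and Le Boudec 2008), and we include its proof.

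## 3 Model

We use the model of Gurushankar (2026a). There are $R$ reviewers, and each paper needs $K$ of them. Independently at each step, a paper arrives with probability $\lambda\in(0,1]$ and carries a score vector $(S_1,\dots,S_R)$ drawn from a fixed distribution on $[0,1]^R$.

A reviewer's state is the number of busy steps remaining, so state $0$ is free. Giving the paper to a free reviewer $r$ earns $S_r$ and puts that reviewer in state $D$ at the next step. The duration $D\in\{1,\dots,D_{\max}\}$ is drawn afresh after the decision. A positive state falls by one at each step. We write $m=\mathbb E[D]$ and $\bar D=\lambda m$.

In the *single-arm problem at price* $\ell\in\mathbb R$, one reviewer $r$ may accept or decline each paper that finds it free, and accepting a score $s$ earns $s-\ell$. Policies may be randomized and may depend on the whole history. Let $g^*(\ell)$ be the optimal long-run average expected reward.

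For step $t$ of this problem we use the following notation.

- $X_t$ is the state.
- $Y_t$ and $D_t$ are the score and the duration, drawn whether or not they are used.
- $I_t\in\{0,1\}$ indicates that the reviewer is free and a paper arrives.
- $a_t\le I_t$ indicates that the paper is accepted.

The arrival and score at step $t$ are independent of $X_t$, and $D_t$ is independent of $a_t$. The dynamics are

$$X_{t+1}=X_t-1+\mathbf 1\{X_t=0\}+a_tD_t. \tag{1}$$

## 4 The Whittle Index

Under the average-reward criterion, actions are compared by their reward net of $g^*(\ell)$ per step. Accepting and declining both lead back to a free reviewer at the start of a step. Accepting a score $s$ gets there with $s-\ell$ more reward and $D$ more steps. Thus *declining is optimal* means

$$s-\ell\le m\,g^*(\ell). \tag{2}$$

This is the notion used by Gurushankar (2026a), where $s-\ell-m\,g^*(\ell)$ is the difference between the accept and decline branches of the optimality equation.

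**Definition 1 (Indexability and index).** The passive set $P_r(\ell)$ consists of the scores $s\in[0,1]$ satisfying (2). Arm $r$ is *indexable* if $P_r(\ell)\subseteq P_r(\ell')$ for all $\ell\le\ell'$. Its *Whittle index* is then $W(s,r)=\inf\{\ell:s\in P_r(\ell)\}$.

For a threshold $\theta\in\mathbb R$, define the *loss* at step $t$ by

$$e_t=I_t\,(Y_t-\theta)^+-a_t\,(Y_t-\theta).$$

The loss is $|Y_t-\theta|$ if the reviewer accepts a score below $\theta$ or declines one above $\theta$. Otherwise it is zero.

**Lemma 1 (Accounting identity).** *Let $\theta\in\mathbb R$, $g=\lambda\,\mathbb E[(S_r-\theta)^+]$, and $\ell=\theta-mg$. For every policy, initial state, and horizon $T$,*

$$\mathbb E\sum_{t=1}^T a_t(Y_t-\ell)\;=\;gT-\mathbb E\sum_{t=1}^T e_t+g\,\mathbb E[X_{T+1}-X_1]. \tag{3}$$

The identity gives both parts of the main theorem. The proofs are in Section A of the supplementary material below.

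**Theorem 1 (Indexability).** *In the model of Section 3, each reviewer's arm is indexable.*

**Theorem 2 (Whittle index).** *In the same model, for every reviewer $r$ and every $s\in[0,1]$,*

$$W(s,r)=s-\bar D\,\mathbb E[(S_r-s)^+].$$

In the language of the introduction, the index is the fee $s$ less the expected wages for one review. The wage is set so that a reviewer facing this fee earns as much busy as free.

## 5 Theoretical Guarantees on Performance

### A pooled budget

To prove fluid optimality, Gurushankar (2026a, supplement, Section 2) passes to a multiclass bandit. Each arm is offered its own score, the arms share one activation budget, and there is no queue. We work in that formulation.

**Definition 2 (Pooled system).** System $n$ has $n$ copies of each reviewer, all initially free. At each step, every copy of reviewer $r$ receives an offer with probability $\lambda$, with score distributed as $S_r$. The $n$ copies of any one reviewer receive independent offers. The step also has a budget $B$ distributed as $K\cdot\mathrm{Bin}(n,\lambda)$. Offers and budget are drawn from the same joint law at every step, independently of the past.

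A copy is *available* if it is free and has an offer. When $N$ copies are available, a policy must activate $\min(B,N)$ of them. Rewards and durations are as in Section 3. Let $V_n(\pi)$ be the long-run average reward of policy $\pi$, and let $\mathrm{OPT}_n$ be the optimal value.

The original proof also takes the offers to different reviewers to be independent. Definition 2 includes that case but does not require it.

Suppose that each $S_r$ takes finitely many values. Call a pair $k=(r,s)$ a *type*, and list the types by decreasing $W(s,r)$, with ties in any fixed order. The *Whittle policy* activates available copies in this order.

Let $x_{r,j}$ be the fraction of the copies of $r$ that are in state $j$, so that $x$ lies in a product of $R$ simplices. In the fluid model, the available and activated masses of type $k=(r,s)$ are

$$y_k(x)=\lambda\Pr[S_r=s]\,x_{r,0},\qquad u_k(x)=\min\Big\{y_k(x),\ \Big(K\lambda-\sum_{k'<k}y_{k'}(x)\Big)^+\Big\}.$$

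Writing $v_r(x)=\sum_s u_{(r,s)}(x)$ and $x_{r,D_{\max}+1}=0$, one fluid step is the continuous map

$$\Phi(x)_{r,0}=x_{r,0}+x_{r,1}-v_r(x),\qquad \Phi(x)_{r,j}=x_{r,j+1}+\Pr[D=j]\,v_r(x)\quad(j\ge1). \tag{4}$$

**Assumption 1 (Global attractor).** There is a point $x^*$ such that $\Phi^t(x)\to x^*$ for every $x$.

**Theorem 3 (Fluid optimality).** *Consider the pooled system with finitely many score values and a fixed order for ties. Under Assumption 1,*

$$\lim_{n\to\infty}\frac{\mathrm{OPT}_n-V_n(\mathrm{Whittle})}{n}=0.$$

By Lemma 1, the long-run rewards of two policies differ only through their numbers of activations and their losses. To first order, all policies make the same number of activations, and at a suitable price the Whittle policy has no loss. Section B of the supplementary material gives the proof.

### A quota for each paper

One could instead scale the journal so that each paper takes its own $K$ reviewers from all free copies, with the copies of a reviewer scoring that paper alike. The conclusion of Theorem 3 fails for that system.

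Take $R=2$, $K=1$, $D=1$, and $\lambda=1/3$, with $\mathrm{Bin}(n,1/3)$ papers per step and no queue. Let $S_1$ be uniform on $\{1/10,1\}$ and let $S_2=0$, so the scores are independent. Then $W(1/10,1)=-1/20<0=W(0,2)$, and the index sends the low-scoring papers to reviewer 2.

With probability $1-o(1)$, two consecutive steps bring at most $n$ papers. In that event both reviewers have a free copy for every paper of the second step. Assigning by highest score therefore earns $(11/60+o(1))n$ per step, while the index earns $(10/60+o(1))n$.

The fluid dynamics nevertheless have a global attractor. After one step the busy mass is at most $1/3$, and from the second step on each reviewer receives mass exactly $1/6$.

## 6 Conclusion

The index formula comes from counting free and busy steps once both have been given the same value. The same count, with a standard mean-field limit, proves fluid optimality for the pooled system with finitely many scores, a fixed order for ties, and a global attractor.

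We have not determined whether Assumption 1 can be dropped. For systems with a quota for each paper, Gurushankar (2026b) studies a different index, with one price for each type of paper.

## Use of AI systems

This paper was written by Claude, an AI system. The proofs have not been machine-checked.

## References

Benaïm, M.; and Le Boudec, J.-Y. 2008. A class of mean field interaction models for computer and communication systems. *Performance Evaluation* 65.

Charnov, E. L. 1976. Optimal foraging: Attack strategy of a mantid. *The American Naturalist* 110.

Ferguson, T. S. *Optimal Stopping and Applications*, Chapter 6: Maximizing the rate of return. Electronic text, UCLA.

Gast, N.; Gaujal, B.; and Yan, C. 2020. Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064.

Gurushankar, K. 2026a. Assigning reviewers under rising load: A Whittle index for online reviewer assignment. Manuscript with supplementary material.

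Gurushankar, K. 2026b. LAG: A mean-field optimal policy for online assignment with reusable resources. arXiv:2610.19038.

Kleinberg, R.; Waggoner, B.; and Weyl, E. G. 2016. Descending price optimally coordinates search. *ACM Conference on Economics and Computation*.

Lippman, S. A.; and Ross, S. M. 1971. The streetwalker's dilemma: A job shop model. *SIAM Journal on Applied Mathematics* 20(3).

Samuel-Cahn, E. 1984. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12(4).

Verloop, I. M. 2016. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Annals of Applied Probability* 26(4).

Weber, R. R. 1992. On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2(4).

Weber, R. R.; and Weiss, G. 1990. On an index policy for restless bandits. *Journal of Applied Probability* 27(3).

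Whittle, P. 1988. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* 25A.

---

# Supplementary Material

## A Proofs for the Whittle index

**Proof of Lemma 1.** Since $\ell=\theta-mg$,

$$a_t(Y_t-\ell)+e_t=I_t(Y_t-\theta)^++g\,m\,a_t.$$

The first term on the right has mean $g\Pr[X_t=0]$, because the arrival and score are independent of $X_t$. The second has mean $g\,\mathbb E[a_tD_t]$, because $D_t$ is independent of $a_t$. By (1), the two means add up to $g\,\mathbb E[1+X_{t+1}-X_t]$. Summing over $t\le T$ gives (3). ∎

**Proof of Theorems 1 and 2.** Let $w(s)=s-\bar D\,\mathbb E[(S_r-s)^+]$ for $s\in\mathbb R$. This is the identity function plus a continuous nondecreasing function, so it is an increasing bijection of $\mathbb R$.

Given $\ell$, apply Lemma 1 with $\theta=w^{-1}(\ell)$. The last term of (3) is bounded. The losses are nonnegative, and they all vanish for the policy that accepts exactly the scores at least $\theta$. Dividing by $T$ gives $g^*(\ell)=g$.

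Condition (2) now reads $s\le\ell+mg=\theta$, so

$$P_r(\ell)=\{s\in[0,1]:w(s)\le\ell\}.$$

This set grows with $\ell$, and $s$ enters it at $\ell=w(s)$. ∎

## B Proof of fluid optimality

We first show that a process which nearly follows a map spends most of its time near the map's global attractor.

**Lemma 2.** *Let $F$ be a continuous map of a compact set $C\subset\mathbb R^d$ into itself, with $F^j(c)\to c^*$ for every $c\in C$. For each $n$ let $(Z^n_t)_{t\ge1}$ be a random sequence in $C$, and suppose that*

$$\varepsilon_n:=\sup_t\mathbb E\|Z^n_{t+1}-F(Z^n_t)\|\to0.$$

*Then for all horizons $T_n\to\infty$ and every continuous $f:C\to\mathbb R$,*

$$\frac1{T_n}\sum_{t=1}^{T_n}\mathbb E f(Z^n_t)\to f(c^*).$$

**Proof.** Let $\mu_n$ be the average of the laws of $Z^n_1,\dots,Z^n_{T_n}$. For a $1$-Lipschitz function $\varphi$, telescoping gives

$$\Big|\int(\varphi\circ F-\varphi)\,d\mu_n\Big|\le\varepsilon_n+\frac{2\|\varphi\|_\infty}{T_n}.$$

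Hence every weak limit point $\mu$ of $(\mu_n)$ is invariant under $F$. By invariance and bounded convergence,

$$\int\|c-c^*\|\,d\mu(c)=\int\|F^j(c)-c^*\|\,d\mu(c)\to0\qquad(j\to\infty).$$

So $\mu$ is the point mass at $c^*$. Since $C$ is compact, the whole sequence $\mu_n$ converges weakly to it. ∎

**Proof of Theorem 3.** We compare the Whittle policy with an optimal policy for system $n$. Choose $T_n\ge n$ so that the $T_n$-step average reward of each is within $1$ of its long-run value.

*The price.* Let $\ell$ be the index of the first type $k$ with $u_k(x^*)<y_k(x^*)$, or of the last type if there is none. At $x^*$, the types of index above $\ell$ have $u_k=y_k$, and those of index below $\ell$ have $u_k=0$.

Let $\theta_r$ and $g_r$ be reviewer $r$'s threshold and wage at price $\ell$, as in Section A. Then $s-\theta_r$ has the sign of $W(s,r)-\ell$. Hence the continuous function

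$$L(x)=\sum_{k=(r,s)}\Big[y_k(x)\,(s-\theta_r)^+-u_k(x)\,(s-\theta_r)\Big]$$

vanishes at $x^*$, term by term.

*The identity.* The proof of Lemma 1 used only (1) and the two independence properties stated before it. These hold for each copy under any policy in system $n$. Sum (3) over the $nR$ copies and divide by $nT_n$ to get

$$\mathrm{Rew}_n(\pi)=\sum_r g_r+\ell\,\mathrm{Act}_n(\pi)-\mathrm{Loss}_n(\pi)+O(1/T_n). \tag{5}$$

Here $\mathrm{Rew}_n$, $\mathrm{Act}_n$, and $\mathrm{Loss}_n$ are the expected total score, number of activations, and loss over $T_n$ steps, each divided by $nT_n$.

*The loss of the Whittle policy.* Condition on the history before a step, and let $x$ be the empirical state. The number of available copies of type $k$ is binomial with mean $n\,y_k(x)$, and the budget has mean $nK\lambda$. Both have variance $O(n)$. The priority rule is a Lipschitz, positively homogeneous function of these counts, so the Whittle policy activates $n\,u_k(x)+O(\sqrt n)$ copies of type $k$. Error bounds here and below are in $L^1$ and are uniform in the history.

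Given the activations, the number of copies of each reviewer that draw each duration is again binomial. The next empirical state is therefore $\Phi(x)+O(n^{-1/2})$, and the loss of the step is $nL(x)+O(\sqrt n)$. Lemma 2 gives

$$\mathrm{Loss}_n(\mathrm{Whittle})\to L(x^*)=0.$$

*The number of activations.* Let $z_j=\sum_r x_{r,j}$. The total fluid activation is

$$\sum_k u_k(x)=\lambda\min(K,z_0)=:U(z).$$

Summing (4) over $r$ therefore defines a continuous map $\Psi$ of $z$ alone. By Assumption 1, all its orbits converge to the point $z^*$ with $z^*_j=\sum_r x^*_{r,j}$.

By the same variance bounds, *every* policy activates $\min(B,N)=nU(z)+O(\sqrt n)$ copies. All copies have the same duration law, so the next value of $z$ is $\Psi(z)+O(n^{-1/2})$, whichever copies are chosen. Lemma 2 gives $\mathrm{Act}_n\to U(z^*)$ for both policies.

*The comparison.* Subtract (5) for the Whittle policy from (5) for the optimal policy, whose loss is nonnegative. By the choice of $T_n$,

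$$0\le\frac{\mathrm{OPT}_n-V_n(\mathrm{Whittle})}{n}\le\mathrm{Loss}_n(\mathrm{Whittle})+o(1)\to0.\qquad∎$$
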